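\documentclass[9pt,shortpaper,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\lt}{\ell_2^{0+}}
\newcommand{\lte}{\ell_{2e}^{0+}}
\newcommand{\Gr}{\mathscr{G}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Linf}{\mathcal{L}_\infty}
\newcommand{\DD}{\mathbf{\Delta}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\begin{document}

\title{\LARGE\bf A short proof of robust exponential stability under\\
soft integral quadratic constraints and a gap homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Zhao and Khong gave a test for exponential convergence in a discrete-time
feedback loop formed by a proper rational system and a causal uncertainty,
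neither of which need be bounded. The test asks for well-posedness and, after
exponential weighting, for a stable nominal loop, a gap-continuous path to
every uncertainty, a soft integral quadratic constraint (IQC) and a uniformly
strict frequency-domain inequality. This note proves their theorem from the
definitions, without an IQC stability theorem or a gap robustness theorem. A
difference of squares bounds the sum of the norms of the two halves of a
trajectory, and one term of this sum cancels the error made in a step along
the path. The argument also gives an explicit transient bound that is uniform
over the uncertainty set.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ntegral} quadratic constraints (IQCs)~\cite{MR97} come in two
forms. A hard IQC holds on every finite horizon, so it can be applied to a
trajectory before anything is known about its growth. A soft IQC holds only for
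trajectories of finite energy. It is the weaker hypothesis, but it leaves one
to show that the closed-loop trajectories have finite energy in the first
place. This is usually done by deforming a stable loop into the loop of
interest. For unbounded subsystems, Rantzer and Megretski~\cite{RM97} measured
the deformation by the directed gap of Georgiou and Smith~\cite{GS97}.

Convergence rates enter the theory through exponential weights, which were
combined with hard IQCs in~\cite{LRP16,HS16} and with soft IQCs for bounded
operators in~\cite{BLPR17,MSE19}. Su, Zhao and Khong~\cite[Theorem~1]{SZK22}
allowed both subsystems to be unbounded. Their proof converts a
frequency-domain inequality (FDI) into an IQC by means of results
from~\cite{Vin01,MT93}, and then applies the homotopy
theorem~\cite[Theorem~2]{RM97} to the weighted loop. Most of the work lies
inside that theorem.

Our purpose is to give a complete proof of~\cite[Theorem~1]{SZK22} that
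replaces this chain by a few inequalities. A closed-loop trajectory is a pair
$(x,g)$, with $x$ on the graph of the uncertainty and $g$ on the inverse graph
of the linear system, and its input is $x-g$. For finite-energy trajectories of
the weighted loop, the IQC and the FDI give
\[
\|x\|+\|g\|\le C\|x-g\|.
\]
A step of gap less than $1/C$ adds at most $\|x\|$ to the right-hand side. That
term cancels, and what remains says that $g$ has finite energy. No perturbed
closed-loop gain has to be computed.

The closest earlier arguments are those of~\cite{RM97} and
Khong~\cite[Theorem~IV.2]{Kho22}, which alternate a gain estimate with a gap
robustness theorem such as~\cite[Theorem~3]{GS97}. Variants of this scheme
relax well-posedness~\cite{Fre22}, or treat incremental stability and scaled
relative graphs~\cite{CKFS24,CKS26}. Dissipativity proofs~\cite{Sei15,SV18}
avoid homotopies, but they use rational multipliers with additional structure,
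which the theorem considered here does not assume. We borrow three ideas
besides the weighting. Advancing along a path in steps of a fixed size comes
from~\cite{MR97,RM97}. Regarding the error in a graph approximation as an input
to the neighbouring loop comes from~\cite{GS97}. Shifting the multiplier so
that both constraints become strict is a known device in gap-based IQC
analysis; see~\cite{CJK12,Kho22}.

This note makes two contributions, both under the hypotheses
of~\cite[Theorem~1]{SZK22} with the FDI understood as uniformly strict.
\begin{itemize}
\item It gives a direct proof whose only analytic tools are Parseval's identity
and the Cauchy--Schwarz and triangle inequalities.
\item It obtains both parts of the conclusion, finite gain and exponential
decay, from one pointwise estimate whose constant is explicit and independent
of the uncertainty.
\end{itemize}

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:proof} contains
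the theorem and its proof, Section~\ref{sec:compare} compares the proof with
earlier ones, and Section~\ref{sec:ex} shows that neither the path nor the
uniform strictness can be omitted. Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm. The space $\lte$ consists of all
real vector sequences on $\mathbb{Z}$ that vanish at negative times, and $\lt$
of the square-summable ones. The inner product and norm of $\ell_2(\mathbb{Z})$
are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For an integer $\tau\ge0$, the
truncation $P_\tau$ sets all samples after time $\tau$ to zero, and
$\|f\|_\tau:=\|P_\tau f\|$. Thus $f\in\lte$ belongs to $\lt$ exactly when
$\|f\|_\tau$ stays bounded as $\tau\to\infty$.

\subsection{Open-loop systems}

As in~\cite{SZK22}, every system $\Gamma:\lte\to\lte$ is causal, that is,
$P_\tau\Gamma P_\tau=P_\tau\Gamma$ for all $\tau$, and maps $0$ to $0$. The
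local Lipschitz continuity also assumed there will not be needed. The extended
graph and its inverse are
\[
\Gr_e(\Gamma):=\left\{\col{f}{\Gamma f}:f\in\lte\right\},\quad
\Gr_e'(\Gamma):=\left\{\col{\Gamma f}{f}:f\in\lte\right\}.
\]
Their intersections with $\lt$ are $\Gr(\Gamma)$ and $\Gr'(\Gamma)$. The
directed gap~\cite{GS97} is\footnote{The formula printed in~\cite{SZK22} omits
the restriction $\|x'\|_\tau\ne0$. Imposing it can only lower the gap, so it
does not strengthen any hypothesis below.}
\begin{equation}\label{eq:gap}
\vec\delta(\Gamma,\Gamma'):=\limsup_{\tau\to\infty}
\sup_{\substack{x'\in\Gr_e(\Gamma')\\ \|x'\|_\tau\ne0}}\;
\inf_{\substack{x\in\Gr_e(\Gamma)\\ \|x\|_\tau\ne0}}
\frac{\|x-x'\|_\tau}{\|x\|_\tau}.
\end{equation}
A path $\lambda\in[a,b]\mapsto\Gamma_\lambda$ is continuous in the gap if, for
each $r>0$, one has $\vec\delta(\Gamma_\lambda,\Gamma_\mu)<r$ whenever
$|\lambda-\mu|$ is below a positive threshold depending on $r$. A set of
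systems containing $H$ is path-connected in the gap from $H$ if each member is
joined to $H$ by such a path within the set.

Let $\Linf$ be the space of essentially bounded matrix functions on the unit
circle with $\Pi(e^{-j\omega})=\overline{\Pi(e^{j\omega})}$. Each acts on
$\ell_2(\mathbb{Z})$ as a Fourier multiplier of norm $\|\Pi\|_\infty$. Let
$\mathcal{R}$ be the set of proper real-rational matrices, identified with
their causal convolution operators on $\lte$, and let $\RH$ be the subset whose
poles lie in the open unit disc. A right coprime factorisation (RCF) of
$G\in\mathcal{R}$ is a pair $N,M\in\RH$ such that $G=NM^{-1}$ and $\col{N}{M}$
has a left inverse in $\RH$.

\subsection{Closed-loop systems}

The loop $[G,\Delta]$ is described by
\begin{equation}\label{eq:loop}
y=Gu,\quad w=\Delta v,\quad v=y+d_1,\quad u=w+d_2 .
\end{equation}
With $x:=\col{v}{w}$, $g:=\col{y}{u}$ and $d:=\col{d_1}{-d_2}$, these equations
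read
\[
x\in\Gr_e(\Delta),\qquad g\in\Gr_e'(G),\qquad x-g=d .
\]
Hence \emph{every} pair $(x,g)\in\Gr_e(\Delta)\times\Gr_e'(G)$ solves
\eqref{eq:loop} for some $d$. We call such a pair a \emph{trajectory}, and
$x-g$ its \emph{input}.

\begin{definition}\label{def:wp}
The loop is \underline{well-posed} if every $d\in\lte$ is the input of a
trajectory and the dependence on $d$ is causal: if $(x,g)$ has input $d$ and
$P_\tau\hat d=P_\tau d$, then some trajectory with input $\hat d$ agrees with
$(x,g)$ up to time $\tau$.
\end{definition}

This spells out the causal dependence in~\cite[Definition~1]{SZK22} in the form
used in~\cite{KS22}. It holds in particular when \eqref{eq:loop} has a unique
solution that is a causal function of $d$.

\begin{definition}\label{def:st}
A well-posed loop is \underline{stable} if, for some $\kappa>0$, all its
trajectories satisfy
$\|x\|_\tau^2+\|g\|_\tau^2\le\kappa\|x-g\|_\tau^2$ for all $\tau\ge0$. If
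$[G,\Delta]$ is stable for each $\Delta$ in a set $\DD$, it is
\underline{robustly stable} over $\DD$.
\end{definition}

\section{Main results}

Fix $\rho\in(0,1)$ and let $(\rho_\pm f)_k:=\rho^{\pm k}f_k$. For a system
$\Gamma$ put $\Gamma_\rho:=\rho_-\Gamma\rho_+$, and let
$\DD_\rho:=\{\Delta_\rho:\Delta\in\DD\}$. If $G\in\mathcal{R}$, then
$G_\rho\in\mathcal{R}$ has transfer function $G(\rho z)$.

\begin{definition}[\cite{SZK22}]\label{def:exp}
The loop $[G,\Delta]$ is \underline{robustly exponentially stable} over $\DD$
with rate $\rho$ if it is robustly stable over $\DD$ and, whenever
$\Delta\in\DD$ and $\rho_-d\in\lt$, there is $\eta>0$ with
$|y_k|,|w_k|\le\eta\rho^k$ for all $k\ge0$.
\end{definition}

\subsection{Robust exponential stability}\label{sec:proof}

The result to be proved is~\cite[Theorem~1]{SZK22}, to which we add the
estimate \eqref{eq:main}.

\begin{theorem}\label{th:main}
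Let $G\in\mathcal{R}$, let $\DD$ be a set of systems, and let $\rho\in(0,1)$.
Put $S:=\col{N_\rho}{M_\rho}$, where $(N_\rho,M_\rho)$ is an RCF of $G_\rho$.
Suppose that
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item $[G_\rho,H]$ is stable for some $H\in\DD_\rho$;
\item $\DD_\rho$ is path-connected in the gap from $H$;
\item $[G,\Delta]$ is well-posed for each $\Delta\in\DD$;
\item for some $\Pi=\Pi^*\in\Linf$ and $\epsilon>0$,
\begin{gather}
\langle x,\Pi x\rangle\ge0\quad
\text{for all }\Gamma\in\DD_\rho,\ x\in\Gr(\Gamma),\label{eq:iqc}\\
S(e^{j\omega})^*\Pi(e^{j\omega})S(e^{j\omega})\le-\epsilon I\quad
\text{for a.e. }\omega.\label{eq:fdi}
\end{gather}
\end{enumerate}
Then $[G,\Delta]$ is robustly exponentially stable over $\DD$ with rate $\rho$.
Moreover, with $C:=2+4\|S\|_\infty^2\|\Pi\|_\infty/\epsilon$, every solution of
\eqref{eq:loop} with $\Delta\in\DD$ satisfies, for all $k\ge0$,
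\begin{equation}\label{eq:main}
|u_k|^2+|y_k|^2+|v_k|^2+|w_k|^2\le C^2\sum_{i=0}^k\rho^{2(k-i)}|d_i|^2 .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:strict}
In~\cite{SZK22} the FDI is written as $S^*\Pi S<0$ on the unit circle, and
Lemma~2 there treats this inequality as uniform, as in \eqref{eq:fdi}. For
continuous $\Pi$, in particular for rational $\Pi$, uniformity is automatic by
compactness. For general $\Pi\in\Linf$ the uniform reading is forced: with
merely pointwise negativity the statement is false, by Example~\ref{ex:strict}.
\end{remark}

One supporting lemma is needed. It concerns finite-energy signals only.

\begin{lemma}\label{lem:sep}
Under \textup{(iv)}, for all $\Gamma\in\DD_\rho$, $x\in\Gr(\Gamma)$ and
$g\in\Gr'(G_\rho)$,
\[
\|x\|+\|g\|\le C\|x-g\| .
\]
\end{lemma}

\begin{proof}
Take $L\in\RH$ with $LS=I$. Since $\col{G_\rho}{I}=SM_\rho^{-1}$, we have
$SL\col{G_\rho}{I}=\col{G_\rho}{I}$. All factors in the latter identity are
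proper, so it holds for the operators on $\lte$. Thus $g=Sq$ with
$q:=Lg\in\lt$, and Parseval's identity and \eqref{eq:fdi} give
\[
\langle g,\Pi g\rangle\le-\epsilon\|q\|^2\le-\epsilon\|g\|^2/\|S\|_\infty^2 .
\]
By this and \eqref{eq:iqc}, the self-adjoint operator
$Q:=I+(2\|S\|_\infty^2/\epsilon)\Pi$ satisfies
$\langle x,Qx\rangle\ge\|x\|^2$ and $\langle g,Qg\rangle\le-\|g\|^2$. As
$2\|Q\|_\infty\le C$,
\begin{align*}
(\|x\|+\|g\|)^2&\le2\langle x,Qx\rangle-2\langle g,Qg\rangle\\
&=2\langle x-g,Q(x+g)\rangle\\
&\le C\|x-g\|\,(\|x\|+\|g\|).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The linear bijection $\rho_-$ commutes with truncation and carries the
trajectories of $[G,\Delta]$ onto those of $[G_\rho,\Delta_\rho]$. By (iii),
the weighted loops are therefore well-posed. Call $\Gamma\in\DD_\rho$
\emph{tame} if every trajectory of $[G_\rho,\Gamma]$ with input in $\lt$ lies
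in $\lt$. By (i), $H$ is tame.

\emph{Step 1: switching off the input.}
If $\Gamma$ is tame, then every trajectory $(x,g)$ of $[G_\rho,\Gamma]$
satisfies
\begin{equation}\label{eq:trunc}
\|x\|_\tau+\|g\|_\tau\le C\|x-g\|_\tau\quad\text{for all }\tau\ge0 .
\end{equation}
Indeed, by well-posedness some trajectory with input $P_\tau(x-g)$ agrees with
$(x,g)$ up to time $\tau$. It lies in $\lt$ by tameness, and applying
Lemma~\ref{lem:sep} to it gives \eqref{eq:trunc}.

\emph{Step 2: cancellation.}
Let $\Gamma$ be tame and let $\Gamma'\in\DD_\rho$ satisfy
$\vec\delta(\Gamma,\Gamma')<1/C$. Consider a trajectory $(x',g)$ of
$[G_\rho,\Gamma']$ with input $d\in\lt$. For each sufficiently large $\tau$,
\eqref{eq:gap} provides $x\in\Gr_e(\Gamma)$ with
$C\|x-x'\|_\tau\le\|x\|_\tau$; if $\|x'\|_\tau=0$, take $x=0$. The pair $(x,g)$
is a trajectory of $[G_\rho,\Gamma]$ with input $(x-x')+d$, so \eqref{eq:trunc}
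yields
\begin{equation}\label{eq:cancel}
\|x\|_\tau+\|g\|_\tau\le C\|x-x'\|_\tau+C\|d\|\le\|x\|_\tau+C\|d\| .
\end{equation}
Hence $\|g\|_\tau\le C\|d\|$ for all large $\tau$. So $g$ and $x'=g+d$ lie in
$\lt$, and $\Gamma'$ is tame. By (ii), every member of $\DD_\rho$ is reached
from $H$ in finitely many such steps, and is therefore tame.

\emph{Step 3: removing the weight.}
Given a solution of \eqref{eq:loop} with $\Delta\in\DD$, apply \eqref{eq:trunc}
with $\tau=k$ to $x=\rho_-\col{v}{w}$ and $g=\rho_-\col{y}{u}$. This gives
$|x_k|^2+|g_k|^2\le C^2\|\rho_-d\|_k^2$, which is \eqref{eq:main} after
multiplication by $\rho^{2k}$. Summing \eqref{eq:main} over $0\le k\le\tau$
proves robust stability, with $\kappa=C^2/(1-\rho^2)$. If $\rho_-d\in\lt$, then
\eqref{eq:main} also gives $|y_k|,|w_k|\le C\|\rho_-d\|\rho^k$.
\end{proof}

\begin{remark}
The constant $\eta$ in~\cite[Remark~1]{SZK22} is allowed to depend on the
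uncertainty. Step~3 shows that any positive $\eta\ge C\|\rho_-d\|$ serves for
the whole of $\DD$. This uniformity could also be extracted from the gain
estimates in~\cite{RM97,Kho22}. Step~3 further verifies the unweighted gain
bound, which Definition~\ref{def:exp} requires and which the proof
in~\cite{SZK22} does not check explicitly.
\end{remark}

\subsection{Comparison with earlier proofs}\label{sec:compare}

The proof above remains a continuation argument. Compared with the proof
in~\cite{SZK22} together with the results that it invokes, it saves work in
three places.

Firstly, the gap robustness theorem is not needed. Its proof starts from a
nominal gain $\beta$ and a gap bound $\delta<1/\beta$. It estimates the
auxiliary signal $x$ by a small-gain argument, transfers the estimate to $x'$
to obtain the gain $(1+\delta)\beta/(1-\delta\beta)$ on long horizons, and then
passes to all horizons. See~\cite[Theorem~3]{GS97},
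and~\cite[Appendix]{CKS26} for a recent instance of this pattern. In a homotopy
proof, that gain is at once discarded in favour of the one supplied by the IQC.
Here the single line \eqref{eq:cancel} replaces these stages. The signal $x$,
which varies with $\tau$, is never estimated. We bound $g$ instead, because it
is common to the two loops and does not depend on $\tau$.

Secondly, the usual passage from IQCs to a gain uses the quadratic continuity
of the form, obtained from Young's inequality with a parameter that is then
matched to $\epsilon$. See~\cite[Lemmas~6 and~7]{CKFS24}, which
follow~\cite{RM97,Fre22}. Factoring a difference of squares avoids this, and it
produces exactly the sum of norms that \eqref{eq:cancel} requires.

Thirdly, only the implication from the FDI to the IQC is used, and it follows
from the identity $g=S(Lg)$. The comparison of one-sided and two-sided signal
spaces from~\cite{MT93} plays no role.

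The cancellation relies on $G_\rho$ being fixed along the path, as it is
in~\cite[Theorem~1]{SZK22}. We make no claim about the homotopy theorem
of~\cite{RM97} when both subsystems vary.

\subsection{Illustrative examples}\label{sec:ex}

The first example shows that any proof must use the path in (ii).

\begin{example}
Let $G=0$ and $\Pi=\operatorname{diag}(1,-1)$, and choose $\DD$ so that
$\DD_\rho=\{0,\Gamma\}$ with $\Gamma(z)=1/(z-2)$. Conditions (i) and (iii) hold
with $H=0$, and \eqref{eq:fdi} holds with $S=\col{0}{1}$ and $\epsilon=1$. An
element $\col{f}{h}$ of $\Gr(\Gamma)$ obeys $f_k=h_{k+1}-2h_k$, so
$\|f\|\ge\|h\|$ and \eqref{eq:iqc} holds too. Yet when $\Delta_\rho=\Gamma$, a
unit impulse in $d_1$ at time $0$ produces $\rho^{-k}w_k=2^{k-1}$ for $k\ge1$.
\end{example}

The second example supports Remark~\ref{rem:strict}.

\begin{example}\label{ex:strict}
Choose $G$ so that $G_\rho(z)=(z+1)/(2z^2)$, and let
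$\DD=\DD_\rho=\{aI:0\le a\le1\}$ and $H=0$. Conditions (i)--(iii) hold, because
$G_\rho$ is stable and strictly proper and $\vec\delta(aI,bI)\le|a-b|$. Put
$\Pi(z)=\operatorname{diag}(1,-1)$ for $z\ne1$, and $\Pi(1)=-I$. Then
\eqref{eq:iqc} holds. Since $|G_\rho(e^{j\omega})|=|\cos(\omega/2)|$, the choice
$S=\col{G_\rho}{1}$ gives $S^*\Pi S<0$ at every point of the unit circle,
though not uniformly. For $a=1$ and $d_1=0$, the map from $\rho_-d_2$ to
$\rho_-y$ is
\[
\frac{G_\rho(z)}{1-G_\rho(z)}=\frac{2}{3(z-1)}-\frac{1}{3(2z+1)} .
\]
The square-summable input $(\rho_-d_2)_k=1/(k+1)$ therefore gives
$\rho^{-k}y_k=\frac23\sum_{i=1}^k i^{-1}+O(1)$, which is unbounded.
\end{example}

\section{Conclusion}\label{sec:con}

For well-posed loops and a uniformly strict FDI, the exponential stability
theorem of Su, Zhao and Khong follows from one inequality between finite-energy
signals. Causality carries it to finite horizons, a cancellation carries it
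along the gap-continuous path, and its last sample gives a uniform transient
bound. The constant $C$ was chosen to keep the proof short, and it would be of
interest to optimise it jointly with the multiplier.

\end{document}
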